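\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\let\vec\mathbf
\newcommand{\rs}{r_{\mathrm{safe}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rem}{\medskip\noindent\textbf{\textit{Remark.}} }

\title{\LARGE \bf Egocentric Conformal Navigation without the Union Bound:
Nominal Safety at No Loss of Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction allows a robot to plan with an unreliable motion predictor. The egocentric
conformal controller of Shin, Lee and Yang is asymptotically $(1-n_u\alpha)$-safe, where $n_u$ is
the number of control inputs, provided that its planning problem is always feasible. We show that
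under this hypothesis no controller can improve the factor $n_u$. We then construct a controller,
for an arbitrary input set, whose long-run collision rate is at most $\alpha$ plus its
infeasibility rate, and we bound the latter. On every sample path and at every time, the controller
has been infeasible no more often than any of $K$ given planners that is $\alpha$-safe in hindsight
at the visited states. In case of a tie, its \emph{total} planned cost is larger by at most a
prescribed $\varepsilon>0$, however long it runs. With high probability, the same holds against
every egocentric margin map with pointwise conditional coverage $1-\alpha$, up to a spatial
resolution. Finally, we determine the price of selecting among planners with overhead
$\varepsilon$. For $T$ steps and planners that exceed the rate $\alpha$ by at most $b$ collisions on
any window, the minimax number of extra collisions is of order
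$\sqrt{\alpha T\log K\log(T/\varepsilon)}+b\sqrt{\log K}\log(T/\varepsilon)$ when
$\varepsilon\le1/T$ and $T$ is large enough. Deterministic selection brings the union bound back.
\end{abstract}

\section{Introduction}

A robot that moves through a crowd relies on forecasts of pedestrian motion, and it needs margins
that absorb their errors. Conformal prediction (CP) supplies such margins for model predictive
control (MPC)~\cite{lindemann}. Adaptive conformal prediction (ACP)~\cite{gibbs} keeps them valid in
the long run without distributional assumptions. This leads to ACP-MPC~\cite{dixit} and to more
recent online conformal controllers~\cite{cherenson,guo}.

The margins of ACP-MPC grow with every prediction error, including harmless ones. Shin, Lee and
Yang~\cite{shin} addressed this with \emph{egocentric conformal prediction} (ECP), which calibrates a
separate margin for each candidate motion. Their main result~\cite[Theorem~1]{shin} states that
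ECP-MPC is asymptotically $(1-n_u\alpha)$-safe if it has $n_u$ inputs and is never infeasible. With
the values $n_u=9$ and $\alpha=0.1$ of their experiments, the guaranteed safety rate is $10\%$. They
leave the removal of $n_u$ open.

Taken alone, a collision rate $\alpha$ at feasible steps is easy to obtain. One can divide the level
by $n_u$, return to ACP-MPC, or calibrate the executed decisions as in conformal decision
theory~\cite{lekeufack}. Each remedy enlarges the margins until collisions become rare, and none
limits how often the problem then has no solution. A stronger safety theorem therefore has to
control infeasibility as well.

Several works combine risk control with an efficiency guarantee. Yeh et al.~\cite{yeh} obtain cost
regret $O(\sqrt{T(v+1)})$ for monotone safety losses, against a fixed scalar decision that is unsafe
on $v=o(T)$ steps. This benchmark excludes planners that collide at a positive rate. Wang et
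al.~\cite{wang} hedge between two decision rules with expected overhead $O(\sqrt T)$. Gasparin and
Ramdas~\cite{gasparin} aggregate conformal sets online, and Hegazy et al.~\cite{hegazy} select among
them at random, at the price of an inflated miscoverage level. In constrained online learning, one
cannot compete with all decisions that are safe only on average over the whole
horizon~\cite{mannor}. The benchmarks in use satisfy the constraint at each step~\cite{sinha}, on
each window~\cite{liakopoulos}, or up to a pacing error~\cite{braverman}. We use a benchmark of the
last two kinds, and we claim no novelty for sublinear regret against it. Sublinear regret, however,
permits an unbounded number of additional infeasible steps. We permit none.

We propose \emph{hedged ECP-MPC} (HECP-MPC), which has two components. The first is an egocentric
calibration that raises a margin only on statistical evidence against it. It needs no finite input
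set, and with high probability its margins never exceed the pointwise $(1-\alpha)$-quantile margins
by more than a chosen resolution. The second, our main technical contribution, is a rule that
combines this planner with any others, such as ECP-MPC at several levels. It uses the fact that MPC
reveals feasibility and planned cost \emph{before} the robot moves. The rule keeps the collision
rate at $\alpha$, and its total overhead over the best safe planner is at most $\varepsilon$ on every
sample path. The number of extra collisions depends only logarithmically on $1/\varepsilon$, and we
prove a matching lower bound. The resulting guarantee, Theorem~\ref{thm:main}, has no factor $n_u$
and no feasibility hypothesis.

The calibration applies Page's CUSUM test~\cite{page} cell by cell; location-dependent thresholds
also appear in~\cite{zecchin}. The selection rule builds on exponential weights~\cite{freund} with
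one step of lookahead~\cite{blum,kalai}, on the exponential potential for constraint violation used
in~\cite{sinha}, and on Doob's $h$-transform.

Section~\ref{sec:setup} fixes the model. Section~\ref{sec:ecp} reviews ECP-MPC and shows that its
guarantee is tight. Section~\ref{sec:hecp} develops HECP-MPC, and Section~\ref{sec:opt} gives the
lower bounds.

\section{The Setup}\label{sec:setup}

\subsection{Notations}

We write $[K]=\{1,\dots,K\}$, $[x]_+=\max(x,0)$, and $\mathbb I[\cdot]$ for an indicator. The
distance from a point $\vec x$ to a finite set $\vec Y$ is $d(\vec x,\vec Y)$. The probability
vectors supported on $A\subseteq[K]$ form the set $\Delta(A)$, and $\KL$ is relative entropy. A
\emph{window} $[s,t)$ is a set of consecutive integers.

\subsection{Navigation with Several Planners}

As in~\cite{shin}, the position of the robot obeys $\vec x_{t+1}=f_r(\vec x_t,\vec u_t)$ with
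$\vec u_t\in\mathcal U$. The set $\mathcal U$ may be infinite. The obstacle positions form an
observed finite set $\vec Y_t\subset\mathbb R^2$, and $\vec Y_{t+1|t}$ is the forecast of
$\vec Y_{t+1}$ made at time $t$. The safe set is
$\mathcal S_t=\{\vec x:d(\vec x,\vec Y_t)\ge\rs\}$, and leaving it is called a collision.

Let $\mathcal F_t$ be the history up to time $t$, before the random draw that the controller makes
at that time. Given $\mathcal F_t$, this draw is independent of $\vec Y_{t+1}$. The obstacle process
is otherwise arbitrary. In particular, obstacles may know the algorithm and react to all earlier
moves. For a deterministic controller, such as that of~\cite{shin}, the independence condition is
empty.

A \emph{planner} is a causal rule that sets up an MPC problem at the current state of the robot. At
time $t$, planner $k$ either reports infeasibility or returns an optimal plan, with next position
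$\vec x^k_{t+1}$ and planned cost $J_t(k)$. We assume that minima are attained and that costs are
scaled to $[0,1]$.\footnote{Unbounded costs can be clipped. This affects only the statements about
cost.} We put $J_t(k)=0$ at infeasible steps. Define
\[
e_t(k)\coloneqq\mathbb I\bigl[k\text{ is feasible at time }t\text{ and }
\vec x^k_{t+1}\notin\mathcal S_{t+1}\bigr].
\]
This is known at time $t+1$, whether or not the plan was executed. Planner $k$ is
\emph{$(\alpha,b)$-safe} on a time interval if
\begin{equation}\label{eq:safe}
\sum_{j=s}^{t-1}e_j(k)\le\alpha(t-s)+b\quad\text{for every window $[s,t)$ in that interval.}
\end{equation}

Let $\mathsf F_T(k)$ count the steps $t<T$ at which $k$ is infeasible, and let
$\mathsf J_T(k)=\sum_{t<T}J_t(k)$. Our controller follows one planner $k_t$ at each step and applies
an arbitrary input if $k_t$ is infeasible. Its own totals are $\mathsf F_T$ and $\mathsf J_T$. We
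compare infeasibility first and cost second:
\[
(\mathsf F,\mathsf J)\preceq_\varepsilon(\mathsf F',\mathsf J')
\quad\Longleftrightarrow\quad
\mathsf F<\mathsf F',\ \text{ or }\ \mathsf F=\mathsf F'\text{ and }
\mathsf J\le\mathsf J'+\varepsilon .
\]
All planners are evaluated at the states that the robot actually visits. The cost comparison
in~\cite[Proposition~1]{shin} is likewise made at a common state.

\section{ECP for Navigation in Dynamic Environments}\label{sec:ecp}

\subsection{Brief Review of ECP-MPC}

The one-step egocentric score of~\cite{shin} is
\[
s_t(\vec x)\coloneqq\bigl[d(\vec x,\vec Y_{t+1|t})-d(\vec x,\vec Y_{t+1})\bigr]_+ .
\]
It is $2$-Lipschitz in $\vec x$. With margin $\mathsf R$, a plan whose next position is $\vec x$
must satisfy
\begin{equation}\label{eq:constraint}
d(\vec x,\vec Y_{t+1|t})\ge\rs+\mathsf R .
\end{equation}
Such a plan can collide at time $t+1$ only if $s_t(\vec x)>\mathsf R$. The constraints at later
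stages of the prediction horizon play no role in the safety analysis, and we leave them
arbitrary.\footnote{We read the MPC problem of~\cite{shin} as it is used in the proof of their
Theorem~1: the safety constraints involve predicted positions and start at the first stage.}

ECP-MPC has $n_u$ inputs and keeps one margin for each. This margin is the empirical
$(1-\beta_t)$-quantile of recent scores at the candidate position. It equals $+\infty$ if
$\beta_t\le0$ and $-\infty$ if $\beta_t\ge1$. Let $\mathrm{miss}_t$ indicate that the score at time
$t$ exceeds the margin. For a target level $\beta$, the update is
\[
\beta_0=\beta_1=\beta,\qquad \beta_{t+2}=\beta_{t+1}+\gamma(\beta-\mathrm{miss}_t).
\]
This step can be downward only if $\beta_t>0$ and upward only if $\beta_t<1$. Hence
$\beta_t\in[-2\gamma,1+2\gamma]$, as in~\cite[Proposition~2]{shin}, and telescoping gives
\begin{equation}\label{eq:acp}
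\Bigl|\sum_{j=s}^{t-1}(\mathrm{miss}_j-\beta)\Bigr|\le\frac1\gamma+4 .
\end{equation}
A collision at a feasible step requires a miss for some input. Therefore ECP-MPC is
$(\alpha,n_u(1/\gamma+4))$-safe along every trajectory whenever its $n_u$ target levels sum to at
most $\alpha$. Giving each input the level $\alpha$ yields the rate $n_u\alpha$
of~\cite[Theorem~1]{shin}. ACP-MPC runs a single recursion on the largest prediction error over all
obstacles, which bounds $s_t(\vec x)$ for every $\vec x$. At level $\alpha$ it is
$(\alpha,1/\gamma+4)$-safe.

\subsection{Limitations of the Union Bound}

It is suggested in~\cite{shin} that the factor $n_u$ is pessimistic because nearby candidate
positions have correlated scores. In the worst case, proximity does not help. Dividing the level by
$n_u$ is not a satisfactory repair either.

\begin{proposition}\label{prop:limits}
Let $n_u\ge2$ and $\gamma\le\alpha=1/q$ for an integer $q\ge n_u$. Each of the following occurs in
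an environment with non-reactive obstacles and arbitrarily close candidate positions.
\begin{enumerate}
\item[(a)] ECP-MPC at level $\alpha$ is always feasible, but every controller has collision rate
exactly $n_u\alpha$.
\item[(b)] For each input, the zero margin has conditional miscoverage at most $\alpha$, and MPC
with a small positive margin is always feasible. Yet the long-run fraction of feasible steps is
almost surely at most $\alpha+1/n_u$ for ECP-MPC at level $\alpha/n_u$, and at most $\alpha$ for
ACP-MPC at level $\alpha$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take prediction horizon one, $f_r(\vec x,\vec u)=\vec u$, and inputs $\varrho\vec n_u$,
$u\in[n_u]$, where the $\vec n_u$ are distinct unit vectors and $\varrho>0$ is arbitrary. Place
obstacle $u$ at $(\varrho+\rs+a_u)\vec n_u$. When all $a_u$ vanish, obstacle $u$ is the unique
nearest one to input $u$. By continuity there is $\bar a\in(0,\rs)$ such that
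\begin{equation}\label{eq:ring}
d(\varrho\vec n_u,\vec Y)=\rs+a_u\ \text{ for all $u$, whenever }\max_u|a_u|\le\bar a .
\end{equation}
Thus the true and the predicted \emph{clearances} $a_u$ can be prescribed freely.

(a) Put $g_t=\bar a(1-2^{-t})$. Call input $u$ active at time $t\ge0$ if $t\equiv u-1\pmod q$. At
such a step, the predicted clearance of $u$ is $g_t$. All other predicted clearances and all true
clearances equal $-\bar a2^{-t-1}$. The score is then $g_{t+1}$ for $u$ and zero for the other
inputs. If no input is active, all predicted and true clearances equal $g_t$. The initial
calibration data consist of further, distinct configurations that are predicted exactly. Since no
configuration repeats, these forecasts are a function of the current observation.

As long as its level lies in $(0,1)$, the margin of an input is one of its earlier scores and so
belongs to $[0,g_t]$. The input then misses exactly when it is active, which is once in $q$ steps.
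By induction all levels stay in $(\alpha-\gamma,\alpha+\gamma)\subseteq(0,1)$. Some input always has
predicted clearance $g_t$, so the problem is always feasible. All inputs collide at the steps with
an active input, and none collides at the other steps.

(b) Predict clearance $\bar a$ for input $1$ and $-\bar a$ for the others. These forecasts are
exact, except that input $1$ has true clearance $-\bar a$ with probability $\alpha$, independently
over time. Add a distant obstacle whose forecast is always wrong by $2\bar a$. The first two claims
are immediate, with any margin in $(0,\bar a]$.

ACP-MPC is feasible only if its margin is at most $\bar a$, and then it misses. By~\eqref{eq:acp},
such steps have frequency at most $\alpha$. In ECP-MPC, an input $u\ne1$ is feasible only if its
margin is negative, and then it misses. Such steps have total frequency at most $\alpha$. When input
$1$ is feasible, it misses with conditional probability at least $\alpha$. Its misses have frequency
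$\alpha/n_u$, so by the martingale strong law it is feasible with frequency at most $1/n_u$.
\end{proof}

By part (a), an improvement of~\cite[Theorem~1]{shin} must treat feasibility differently. Part (b)
shows what it should achieve: the controller should be feasible whenever margins that are valid at
level $\alpha$, one position at a time, leave a feasible plan.

\section{Hedged Egocentric Conformal Prediction for Safe and Efficient Navigation}\label{sec:hecp}

\subsection{Optimistic Egocentric Calibration}

Fix a bounded set $\mathcal W\subset\mathbb R^2$ and a reference point $\vec z_t$ known at time $t$.
For example, take $\vec z_t=\vec x_t$ and let $\mathcal W$ contain the one-step displacements, or
take $\vec z_t=0$ and let $\mathcal W$ be the workspace. Fix also a largest finite margin $\bar R$.
A deterministic map $\mathsf R^\star:\mathcal W\to[0,\bar R]\cup\{\infty\}$ is \emph{pointwise
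valid} if
\[
\mathbb P\bigl[s_t(\vec z_t+\vec v)>\mathsf R^\star(\vec v)\mid\mathcal F_t\bigr]\le\alpha
\quad\text{a.s., for each $t$ and each }\vec v\in\mathcal W .
\]
No simultaneous coverage and no regularity are required. A map $\mathsf R$ defines the planner that
imposes~\eqref{eq:constraint} with margin $\mathsf R(\vec x-\vec z_t)$, taken to be infinite outside
$\mathcal W$.

We learn such a map from below. Choose $\rho>0$ and $\delta\in(0,1)$, and cover $\mathcal W$ by
finitely many closed cells of diameter at most $\rho$. The margin of each cell starts at zero and
moves up the list
\[
0,\ \rho,\ 2\rho,\ \dots,\ (\lceil\bar R/\rho\rceil+2)\rho,\ \infty .
\]
Let $m$ be the number of pairs consisting of a cell and a finite margin, and put
\[
h(t)\coloneqq\sqrt{\tfrac t2\ln\bigl(m(t+1)^3/\delta\bigr)} .
\]
The \emph{optimistic planner} uses at each point the smallest margin of a cell containing that
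point. If it is feasible at time $t$, the step is attributed to a cell that supplied the margin at
its next position. The counter of that cell, initially zero, is updated by
$G\leftarrow[G+e_t-\alpha]_+$, where $e_t$ is the collision indicator of this planner. If
$G>h(t+1)$, the margin of the cell moves up one place and its counter is reset.

\begin{proposition}\label{prop:optimistic}
The optimistic planner has the following properties.
\begin{enumerate}
\item[(a)] On every sample path, $\sum_{j=s}^{t-1}e_j\le\alpha(t-s)+m(h(t)+1)$ for all $s<t$.
\item[(b)] With probability at least $1-\delta$, its margin at $\vec v$ is at most
$\mathsf R^\star(\vec v)+3\rho$, simultaneously for all times, all $\vec v\in\mathcal W$ and all
pointwise valid $\mathsf R^\star$.
\end{enumerate}
\end{proposition}

\begin{proof}
For a pair $(\mathcal C,r)$, let $\xi_j=e_j-\alpha$ if step $j$ is attributed to the cell
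$\mathcal C$ while its margin is $r$, and let $\xi_j=0$ otherwise. While the pair is in use, its
counter after step $t-1$ equals $\max_{s\le t}\sum_{j=s}^{t-1}\xi_j$. The pair is retired as soon as
this exceeds $h(t)$. Since $\xi_j\le1$ and $h$ is increasing, $\sum_{j=s}^{t-1}\xi_j\le h(t)+1$ for
all $s<t$. Summing over the pairs proves (a).

Call $(\mathcal C,r)$ valid if
$\mathbb P[\sup_{\vec v\in\mathcal C}s_t(\vec z_t+\vec v)>r\mid\mathcal F_t]\le\alpha$ a.s.\ for
every $t$. For a valid pair, $\mathbb E[\xi_j\mid\mathcal F_j]\le0$ by the observation
after~\eqref{eq:constraint}, and $\xi_j\in[-\alpha,1-\alpha]$. The Azuma--Hoeffding inequality gives
\begin{equation}\label{eq:azuma}
\mathbb P\Bigl[\exists\,s<t:\ \sum_{j=s}^{t-1}\xi_j>h(t)\Bigr]
\le\sum_{t\ge1}t\,\ee^{-2h(t)^2/t}=\frac\delta m\sum_{t\ge1}\frac t{(t+1)^3}\le\frac\delta m .
\end{equation}
So with probability at least $1-\delta$ no valid pair is ever retired. Let $\mathsf R^\star$ be
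pointwise valid, and let $\vec v\in\mathcal C\cap\mathcal W$ with $\mathsf R^\star(\vec v)<\infty$.
The margin $r=(\lceil\mathsf R^\star(\vec v)/\rho\rceil+2)\rho$ is on the list, and
$(\mathcal C,r)$ is valid because the score is $2$-Lipschitz. The margin of $\mathcal C$ therefore
never passes $r\le\mathsf R^\star(\vec v)+3\rho$.
\end{proof}

\subsection{Planner Selection}

The optimistic planner never lowers a margin, so ECP-MPC or ACP-MPC may be preferable when the
environment drifts. We would like to have the advantages of all of them. Following the cheapest
planner at each step would cost a new union bound, so a different selection rule is needed.

Consider $K$ planners and a horizon $T\ge2$. At step $t$ we see a vector of \emph{charges}
$c_t\in[0,1]^K$, select $k_t$, and then see $e_t\in\{0,1\}^K$. The charges will later encode
infeasibility and cost. For $b\ge1$, $\varepsilon\in(0,1]$ and $\theta\in(0,1/2]$, put
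\[
L\coloneqq1+\ln K,\qquad \Lambda\coloneqq\log_2(8T/\varepsilon),\qquad
B\coloneqq5b\sqrt L+12L/\theta .
\]

Algorithm~\ref{alg:select} works in epochs. Within an epoch, $C(k)$ is the total charge of planner
$k$, including the current step, and $Q(k)$ is its collision backlog. The set $A$ contains the
planners whose backlog has not exceeded $b$, and $y<2B$ is the backlog of the rule itself. The
weights solve
\begin{equation}\label{eq:weights}
w(k)\propto\mathbb I[k\in A]\exp\Bigl(-L\Bigl[\frac{C(k)}\sigma+\frac{\nu Q(k)}B\Bigr]\Bigr),
\qquad \nu=\exp\Bigl(\frac{y-\ip wQ}B\Bigr).
\end{equation}
Substituting the first equation into the second gives a map from $[0,\ee^2]$ to itself. Its
derivative lies between $0$ and $\ee^2L\operatorname{Var}_w(Q)/B^2\le\ee^2/100$. Hence the solution
is unique and is found by a scalar fixed-point iteration.

\begin{algorithm}[t]
\caption{Planner selection with overhead $\varepsilon$}\label{alg:select}
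\begin{algorithmic}[1]
\STATE Set $\sigma\leftarrow\varepsilon/6$ and $Z_0\leftarrow\varepsilon/2$;
\STATE Start an epoch: $A\leftarrow[K]$, $C\leftarrow0$, $Q\leftarrow0$, $y\leftarrow0$;
\FOR{$t=0,\dots,T-1$}
\STATE Observe $c_t$, set $C\leftarrow C+c_t$, and let $w_t$ solve~\eqref{eq:weights};
\STATE Draw $k_t=k$ with probability proportional to
$w_t(k)\,[Z_t+\ip{w_t}{c_t}-c_t(k)]_+$;
\STATE Set $Z_{t+1}\leftarrow Z_t+\ip{w_t}{c_t}-c_t(k_t)$;
\STATE Observe $e_t$ and put $\tilde e_t(k)\leftarrow\max\{e_t(k),\alpha-Q(k)\}$ for all $k$;
\STATE Set $Q(k)\leftarrow Q(k)+\tilde e_t(k)-\alpha$ for all $k$, and delete from $A$ each $k$
with $Q(k)>b$;
\STATE Set $y\leftarrow\max\{y+(1-\theta)\ip{w_t}{\tilde e_t}-\alpha,\ -B\ln T\}$;
\STATE If $y\ge2B$ or $A=\emptyset$, double $\sigma$ and start a new epoch;
\ENDFOR
\end{algorithmic}
\end{algorithm}

The idea is that the rule can accumulate excess collisions only by being cheaper than every safe
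planner. When its backlog reaches $2B$, it has saved enough to pay for an epoch at twice the scale
$\sigma$. Savings cannot exceed $T$, so there are only logarithmically many epochs.

\begin{proposition}\label{prop:weights}
If planner $k$ is $(\alpha,b)$-safe on $[0,t)$, where $t\le T$, then for all $s<t$,
\[
\sum_{j<t}\ip{w_j}{c_j}\le\sum_{j<t}c_j(k)+\frac\varepsilon2,\qquad
(1-\theta)\sum_{j=s}^{t-1}\ip{w_j}{e_j}\le\alpha(t-s)+3B\Lambda .
\]
\end{proposition}

The proof is deterministic and is given in Appendix~\ref{app:weights}. Drawing $k_t$ directly from
$w_t$ could add fluctuations of order $\sqrt T$ to the total charge. The tilted draw in line~5
prevents the realized charge from exceeding the weighted charge by more than $\varepsilon/2$, and it
increases the likelihood of any run by a factor of at most $3T/\varepsilon$.

\begin{theorem}\label{thm:select}
Let $\eta\in(0,1)$ and $\Gamma=110L\Lambda+\ln(1/\eta)$. Algorithm~\ref{alg:select} satisfies the
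following.
\begin{enumerate}
\item[(a)] On every sample path, for every $t\le T$ and every $k$ that is $(\alpha,b)$-safe on
$[0,t)$,
\begin{equation}\label{eq:overhead}
\sum_{j<t}c_j(k_j)\le\sum_{j<t}c_j(k)+\varepsilon .
\end{equation}
\item[(b)] With probability at least $1-\eta$, for all $s<t\le T$ such that some planner is
$(\alpha,b)$-safe on $[0,t)$,
\begin{equation}\label{eq:theta}
\sum_{j=s}^{t-1}e_j(k_j)\le(1+4\theta)\alpha(t-s)+45b\sqrt L\,\Lambda+\Gamma/\theta .
\end{equation}
For $\theta=\frac12\min\{1,\sqrt{\Gamma/(\alpha T)}\}$, the right side is at most
\begin{equation}\label{eq:tuned}
\alpha(t-s)+4\sqrt{\alpha T\Gamma}+2\Gamma+45b\sqrt L\,\Lambda .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
If $Z_t>0$, the normalizing constant in line~5 satisfies
\[
\sum_kw_t(k)\bigl[Z_t+\ip{w_t}{c_t}-c_t(k)\bigr]_+\ge Z_t>0
\]
by Jensen's inequality. The draw is thus well defined, and it selects only indices that give
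$Z_{t+1}>0$. By induction $Z_t>0$ for all $t$, and hence
\[
\sum_{j<t}c_j(k_j)=\sum_{j<t}\ip{w_j}{c_j}+Z_0-Z_t\le\sum_{j<t}\ip{w_j}{c_j}+\varepsilon/2 .
\]
Proposition~\ref{prop:weights} now gives (a).

Let $v\in[0,\infty)^K$ be determined by $\mathcal F_t$ and $\vec Y_{t+1}$. The factor that tilts
$w_t(k)$ is the value of $Z_{t+1}$ when $k$ is drawn. The bound on the normalizing constant and the
conditional independence of the draw therefore give
\begin{equation}\label{eq:tilt}
\mathbb E\Bigl[\frac{Z_t}{Z_{t+1}}\,v(k_t)\Bigm|\mathcal F_t,\vec Y_{t+1}\Bigr]\le\ip{w_t}v .
\end{equation}
Fix $s$ and define, for $0\le t\le T$,
\[
M_t\coloneqq\frac{Z_0}{Z_t}\exp\Bigl(\sum_{s\le j<t}
\bigl[\theta e_j(k_j)-(\ee^\theta-1)\ip{w_j}{e_j}\bigr]\Bigr).
\]
Apply~\eqref{eq:tilt} with $v\equiv1$ for $t<s$, and with $v(k)=\ee^{\theta e_t(k)}$ for $t\ge s$. In
the second case $\ip{w_t}v\le\exp((\ee^\theta-1)\ip{w_t}{e_t})$. Thus $M_t$ is a nonnegative
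supermartingale with $M_0=1$. By Ville's inequality and a union bound over $s$, with probability at
least $1-\eta$ we have $M_t\le T/\eta$ for all $s<t\le T$. Since $Z_t/Z_0\le3T/\varepsilon$ and
$\ee^\theta-1\le\theta+\theta^2$, on this event
\[
\sum_{j=s}^{t-1}e_j(k_j)\le(1+\theta)\sum_{j=s}^{t-1}\ip{w_j}{e_j}
+\frac1\theta\ln\frac{3T^2}{\varepsilon\eta}.
\]
Insert Proposition~\ref{prop:weights}, and use $(1+\theta)/(1-\theta)\le1+4\theta\le3$ and
$\ln(3T^2/\varepsilon)\le2\Lambda$. This proves~\eqref{eq:theta}. The stated $\theta$ satisfies
$4\theta\alpha T\le2\sqrt{\alpha T\Gamma}$ and $\Gamma/\theta\le2\sqrt{\alpha T\Gamma}+2\Gamma$, which
gives~\eqref{eq:tuned}.
\end{proof}

\subsection{HECP-MPC}

Take any finite family of planners that contains the optimistic one. Fix $b_0\ge0$ and
$\varepsilon\in(0,1]$, and put $b(t)=b_0+m(h(t)+1)$. Call planner $k$ \emph{admissible} on a sample
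path if
\[
\sum_{j=s}^{t-1}e_j(k)\le\alpha(t-s)+b(t)\quad\text{for all }s<t .
\]
The controller does not need to know which planners are admissible. The optimistic planner always
is, by Proposition~\ref{prop:optimistic}(a). By Section~\ref{sec:ecp}, so is ACP-MPC at level
$\alpha$ if $b_0\ge1/\gamma+4$, and so is ECP-MPC with levels summing to at most $\alpha$ if
$b_0\ge n_u(1/\gamma+4)$. The computation~\eqref{eq:azuma} shows that any planner with
$\mathbb E[e_t(k)\mid\mathcal F_t]\le\alpha$ for all $t$ is admissible with probability at least
$1-\delta$.

HECP-MPC divides time into consecutive blocks of lengths $2^i$, $i\ge1$. In block $i$ it runs
Algorithm~\ref{alg:select} with horizon $2^i$, backlog limit $b(2^{i+1})$ and overhead
$\varepsilon_i=\varepsilon4^{-i}/2$. It uses the value of $\theta$ from
Theorem~\ref{thm:select}(b) for $\eta=2^{-i}$, and the charges
\[
c_t(k)=\begin{cases}1&\text{if $k$ is infeasible at time }t,\\
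2^{-i-1}J_t(k)&\text{otherwise.}\end{cases}
\]
Each step requires one MPC solution per planner and one scalar fixed-point computation.

\begin{theorem}\label{thm:main}
For every input set, predictor and obstacle process, HECP-MPC has the following properties.
\begin{enumerate}
\item[(a)] With probability $1$, as $T\to\infty$,
\[
\sum_{t=1}^T\mathbb I[\vec x_t\notin\mathcal S_t]\le\alpha T+\mathsf F_T
+O\bigl(\sqrt T\log^{3/2}T\bigr).
\]
\item[(b)] On every sample path, for all $T$ and every admissible planner $k$ in the family,
\[
(\mathsf F_T,\mathsf J_T)\preceq_\varepsilon(\mathsf F_T(k),\mathsf J_T(k)).
\]
\item[(c)] With probability at least $1-\delta$, the comparison in (b) also holds for all $T$ and
all planners with margin map $\mathsf R^\star+3\rho$, where $\mathsf R^\star$ is pointwise valid.
These planners need not belong to the family. They share the cost function and the later-stage
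constraints of the optimistic planner.
\end{enumerate}
In particular, whenever one planner to which the comparison applies is feasible at all times, so is
HECP-MPC. Its total planned cost then never exceeds that of this planner by more than
$\varepsilon$, and, outside a null set,
\[
\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb I[\vec x_t\in\mathcal S_t]\ge1-\alpha .
\]
\end{theorem}

\begin{proof}
Block $i$ ends before time $2^{i+1}$, so every admissible planner is $(\alpha,b(2^{i+1}))$-safe on
it. This includes the optimistic planner.

(a) In block $i$ we have $\Lambda=O(i)$, $\Gamma=O(i)$ and $b(2^{i+1})=O(\sqrt{i2^i})$. Apply
\eqref{eq:tuned} and the Borel--Cantelli lemma. Almost surely, for all large $i$, the sum of
$e_t(k_t)-\alpha$ over any initial part of block $i$ is at most $O(i^{3/2}2^{i/2})$. Summing over
blocks gives $\sum_{t<T}e_t(k_t)\le\alpha T+O(\sqrt T\log^{3/2}T)$. Finally, a collision at time
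$t+1$ requires that $e_t(k_t)=1$ or that $k_t$ be infeasible.

(b) Let $\mathsf F^i,\mathsf J^i,\mathsf F^i(k),\mathsf J^i(k)$ be the totals over the part of block
$i$ that precedes $T$. By~\eqref{eq:overhead},
\[
\mathsf F^i+2^{-i-1}\mathsf J^i\le\mathsf F^i(k)+2^{-i-1}\mathsf J^i(k)+\varepsilon_i
\le\mathsf F^i(k)+\tfrac12+\tfrac18 .
\]
The counts are integers, so $\mathsf F^i\le\mathsf F^i(k)$ for each $i$, and
$\mathsf F_T\le\mathsf F_T(k)$. If $\mathsf F_T=\mathsf F_T(k)$, equality holds in each block. The
first inequality above then reads $\mathsf J^i\le\mathsf J^i(k)+\varepsilon2^{-i}$, and we sum
over $i$.

(c) On the event in Proposition~\ref{prop:optimistic}(b), the feasible set of the optimistic planner
contains that of the planner with map $\mathsf R^\star+3\rho$ at every step. So the former is
feasible whenever the latter is, at no greater cost, and their totals are ordered by $\preceq_0$.
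Combine this with (b).

The last assertion follows because $\mathsf F_T(k)=0$ forces $\mathsf F_T=0$.
\end{proof}

\rem To certify the safety rate $1-\alpha$, the theorem of~\cite{shin} needs a finite input set and
permanent feasibility of ECP-MPC at level $\alpha/n_u$ at the visited states. If that planner is in
the family, Theorem~\ref{thm:main} reaches the same conclusion under the same condition. It also
reaches it under any one of the other conditions in (b) and (c), and it remains informative when all
planners are sometimes infeasible. The improvement is strict. In the environment of
Proposition~\ref{prop:limits}(b), take $\vec z_t=0$, $\mathcal W=\mathcal U$ and $3\rho\le\bar a$.
Then HECP-MPC is always feasible with probability at least $1-\delta$.

\rem The family may also contain ECP-MPC at the undivided level $\alpha$. On runs where this planner
is admissible, HECP-MPC matches its feasibility and cost in the sense of (b). On the other runs, (a)
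still holds. No knowledge of the correlation between scores is needed.

\section{Optimality Results}\label{sec:opt}

We now show that the selection rule is optimal. The lower bounds use sequences $(c_t,e_t)$ that are
fixed in advance. By~\eqref{eq:ring}, any collision pattern arises from non-reactive obstacles with
$n_u=K$, where planner $k$ always proposes input $k$. Charges can be realized by time-varying input
costs.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $1/\alpha\ge2$ be an integer,
$K\ge2$, $b\ge2$, $T\ge2^{16}$, $\varepsilon\le1/T$ and $\alpha T\ge bL\Lambda$. For every selection
rule that satisfies Theorem~\ref{thm:select}(a), there is a sequence on which all planners are
$(\alpha,b)$-safe and
\[
\mathbb E\sum_{t<T}e_t(k_t)\ge\alpha T+c\bigl(\sqrt{\alpha TL\Lambda}+b\sqrt L\,\Lambda\bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Taking $\eta=1/T$ in~\eqref{eq:tuned} and using
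$L\Lambda\le\alpha T$ gives an upper bound of the same order. In this range, the minimax number of
extra collisions is thus determined up to a constant factor, jointly in $\alpha$, $T$, $K$, $b$ and
$\varepsilon$.

Randomization is also necessary, even for a much weaker feasibility requirement.

\begin{proposition}\label{prop:det}
Let $\alpha=1/q$ for an integer $q\ge2$. Suppose that a deterministic selection rule satisfies
$\mathsf F_T\le\min_k\mathsf F_T(k)+o(T)$ whenever all $K$ planners are $(\alpha,1)$-safe. Then on
some such sequence
\[
\liminf_{T\to\infty}\frac1T\sum_{t<T}e_t(k_t)\ge\frac{K\alpha}{1+(K-1)\alpha}.
\]
\end{proposition}

\begin{proof}
Whenever the rule selects a feasible planner, let that planner alone collide, and make it infeasible
for the next $q-1$ steps. Planners are feasible at all other times. Since the rule is deterministic,
this sequence can be fixed in advance. The collisions of each planner are at least $q$ steps apart,
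so all planners are $(\alpha,1)$-safe. If the rule has $n$ such collisions before time $T$, then
$\mathsf F_T=T-n$ and $\sum_k\mathsf F_T(k)\le(q-1)n$. Hence $T-n\le(q-1)n/K+o(T)$, which gives the
claim.
\end{proof}

\section{Conclusions and Future Work}

The factor $n_u$ cannot be removed from the analysis of ECP-MPC, but a modified controller avoids
it. HECP-MPC attains the nominal collision rate at feasible steps for any input set. It is never
infeasible more often than the best admissible planner, and the price of its selection rule is
optimal.

Our comparisons concern planned costs at the visited states. They do not cover the trajectory that
another planner would have produced on its own, which would require assumptions on the dynamics and
on how pedestrians react. The lower bound concerns selection, so the best dependence on the
resolution $\rho$ remains open. The constants are not optimized and are too large for short
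episodes, and we have not tested the controller experimentally.

\appendix

\section{Proof of Proposition~\ref{prop:weights}}\label{app:weights}

\begin{proof}
Consider an epoch that starts at time $t_0$. Write $A_j,Q_j,y_j$ for the values before step $j$. At
the end of the epoch, these symbols denote the values before the restart. We have
$e_j\le\tilde e_j\le1$ and $Q_{j+1}=[Q_j+e_j-\alpha]_+$, so
\[
Q_j(k)=\max_{t_0\le s\le j}\ \sum_{i=s}^{j-1}(e_i(k)-\alpha).
\]
Hence a planner that is $(\alpha,b)$-safe on $[0,t)$ is not deleted up to time $t$. Every epoch
completed by then ends with $y\ge2B$.

Let $\mu$ be uniform on $[K]$, and define
\[
X_j(w)\coloneqq\sum_{i=t_0}^{j-1}\ip{w_i-w}{c_i},\qquad
\Psi_j(w)\coloneqq\frac{X_j(w)}\sigma+\exp\Bigl(\frac{y_j-\ip w{Q_j}}B\Bigr)-\frac{\KL(w\|\mu)}L .
\]
We first prove that at each step $j$ of the epoch,
\begin{equation}\label{eq:step}
\Psi_{j+1}(w)\le\Psi_j(w_j)+1/T\quad\text{for all }w\in\Delta(A_j).
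\end{equation}
Let $\nu\le\ee^2$ be the scalar in~\eqref{eq:weights}, and put
\begin{gather*}
\kappa=\KL(w\|w_j),\qquad a=\ip{w_j-w}{Q_j},\\
p=\ip{w_j}{\tilde e_j},\qquad p'=\ip w{\tilde e_j},\qquad g=(1-\theta)p-p' .
\end{gather*}
The exponential form of $w_j$, together with $X_{j+1}(w_j)=X_j(w_j)$, gives the identity
\[
\frac{X_{j+1}(w)}\sigma-\frac{\KL(w\|\mu)}L=\Psi_j(w_j)-\nu-\frac{\nu a}B-\frac\kappa L .
\]
If the maximum in line~9 is attained by its first argument, the exponential term of $\Psi_{j+1}(w)$
equals $\nu\ee^{(a+g)/B}$. Otherwise it is at most $1/T$, because $Q_{j+1}\ge0$. So~\eqref{eq:step}
follows once we show that
\[
E\coloneqq\nu\Bigl(\ee^{(a+g)/B}-1-\frac aB\Bigr)-\frac\kappa L\le0 .
\]

Since $0\le Q_j\le b$ on $A_j$, we have $|a+g|\le b+1\le B$, and Pinsker's inequality gives
$2a^2\le b^2\kappa$. Also $g^2\le p+p'$. Using $\ee^x\le1+x+x^2$ for $|x|\le1$ and
$\nu b^2/B^2\le\ee^2/(25L)\le1/(2L)$, we obtain
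\begin{align*}
E&\le\nu\Bigl(\frac gB+\frac{2a^2+2g^2}{B^2}\Bigr)-\frac\kappa L\\
&\le\frac\nu B\Bigl[\Bigl(1-\theta+\frac2B\Bigr)p-\Bigl(1-\frac2B\Bigr)p'\Bigr]-\frac\kappa{2L}.
\end{align*}
Put $\tau=2L\nu(1-2/B)/B$, so that $0\le\tau\le15L/B$. The Gibbs variational inequality and the
bound $\ee^{-x}\le1-x+x^2/2$ for $x\ge0$ give
\[
-\tau p'-\kappa\le\ln\sum_kw_j(k)\ee^{-\tau\tilde e_j(k)}\le-\tau(1-\tau/2)p .
\]
Dividing by $2L$ and substituting,
\[
E\le\frac{\nu p}B\Bigl[1-\theta+\frac2B-\Bigl(1-\frac2B\Bigr)\Bigl(1-\frac\tau2\Bigr)\Bigr]
\le\frac{\nu p}B\Bigl[-\theta+\frac{4+7.5L}B\Bigr]\le0,
\]
because $L\ge1$ and $B\ge12L/\theta$. This proves~\eqref{eq:step}.

We have $\Psi_{t_0}\le1$, and the sets $A_j$ decrease within the epoch. By~\eqref{eq:step},
$\Psi_j\le2$ on $\Delta(A_j)$ throughout the epoch, including its end. Evaluate this at the point
mass on the safe planner $k$, whose relative entropy is $\ln K\le L$:
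\[
\sum_{i=t_0}^{j-1}\bigl(\ip{w_i}{c_i}-c_i(k)\bigr)\le\sigma\bigl(3-\ee^{(y_j-b)/B}\bigr).
\]
The right side is always at most $3\sigma$. At the end of a completed epoch it is at most
$-3\sigma$, since $y_j\ge2B$, $b\le B/5$ and $\ee^{1.8}>6$.

Epoch number $n\ge0$ has $3\sigma=2^n\varepsilon/2$. At any time in that epoch, the total excess
charge since time $0$ is therefore at most
\[
\frac\varepsilon2\Bigl(2^n-\sum_{i<n}2^i\Bigr)=\frac\varepsilon2 .
\]
This is the first claim.

The excess charge in an epoch is at least $-T$, so epoch $n$ can be completed only if
$2^n\varepsilon/2\le T$. Hence at most $\log_2(2T/\varepsilon)+2=\Lambda$ epochs meet $[0,t)$. Split
$[s,t)$ at the epoch boundaries. On each piece, the sum of $(1-\theta)\ip{w_j}{\tilde e_j}-\alpha$ is
at most the increase of $y$. The final value of $y$ on a piece is at most $2B+1$. Its initial value
is at least $-B\ln T$ on the first piece and is zero on the others. The total is at most
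$(2B+1)\Lambda+B\ln T\le3B\Lambda$, because $B\ge24$ and $\ln T\le\Lambda\ln2$. Since
$e_j\le\tilde e_j$, the second claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
We give two random sequences, one for each term, drawn independently of the rule. Put
\[
q=1/\alpha,\qquad D=\lfloor\log_2K\rfloor,\qquad P=\lfloor\tfrac14\log_2(1/\varepsilon)\rfloor .
\]
The hypotheses imply $D\ge L/3$, $P\ge\Lambda/11$, $DP\le L\Lambda$ and
$4^P\varepsilon\le\sqrt\varepsilon\le1/256$. Give each planner a label $\omega(k)\in\{\pm1\}^D$ so
that every label occurs.

A \emph{trade} with rate $\pi\ge1$ and signs $\zeta\in\{\pm1\}^K$ is a step with
\[
e_t(k)=\frac{1+\zeta(k)}2,\qquad c_t(k)=\frac{1-\zeta(k)}{2\pi}.
\]
In a trade, each planner either collides at no charge or avoids the collision at charge $1/\pi$. All
other steps have zero charges. Both sequences consist of $P$ phases, each with stages $i=1,\dots,D$.
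The first phase starts at rate $4^P$. Each later phase starts at half the final rate of the
preceding one. After the last phase, all planners collide at the first step of each group of $q$
steps, until time $T$.

\medskip\noindent\emph{First sequence.}
The rate is constant within a phase. A stage has $n=\lfloor\alpha T/(DP)\rfloor\ge1$ rounds of $q$
steps. For each round of stage $i$, draw a fresh uniform sign $\xi$. In the first step of the round,
the planners with $\omega_i(k)\xi=-1$ collide. The second step is a trade with
$\zeta(k)=\omega_i(k)\xi$. Nothing happens in the remaining steps.

\medskip\noindent\emph{Second sequence.}
Let $n_b=\lfloor b/2\rfloor$. In a phase that starts at rate $\pi_0$, let $\pi_0,\dots,\pi_D$ be a
symmetric random walk with steps $\pm\pi_0/(8\sqrt D)$, frozen once $|\pi_i-\pi_0|\ge\pi_0/4$. Then
$\pi_i\in[\pi_0/2,3\pi_0/2]$, so all rates in all phases are at least $1$. By Kolmogorov's
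inequality, the walk freezes with probability at most $1/4$. Stage $i$ is a single round of $n_bq$
steps. It begins with $n_b$ trades at rate $\pi_{i-1}$ with $\zeta(k)=\omega_i(k)$, followed by $n_b$
trades at rate $\pi_i$ with $\zeta(k)=-\omega_i(k)$. Nothing happens in the remaining steps. The
phases fit into the horizon because $n_bDP\le\alpha T$.

\medskip\noindent\emph{Accounting.}
In every complete round, each planner collides on exactly a fraction $\alpha$ of the steps, and at
most $b/2$ times. The same holds for the final groups of $q$ steps. A window meets at most two rounds
or groups only partially, so all planners are $(\alpha,b)$-safe.

Let $U_j(k)$ be the sum of $\zeta(k)/(2\pi)$ over the trades in phases $1,\dots,j$. Let $\hat U_j$ be
the same sum for the selected planners, and let $\Pi_j$ be the final rate of phase $j$.
Condition~\eqref{eq:overhead} says that $\hat U_j\ge\max_kU_j(k)-\varepsilon$. Put
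$W_j=\mathbb E[\Pi_j\hat U_j]$ and $W_0=0$.

In the first sequence, the rule collides with probability $1/2$ in the first step of each round,
because $\xi$ is fresh. Hence, for both sequences,
\[
\mathbb E\sum_{t<T}e_t(k_t)-\alpha T\ge\mathbb E\sum_{\text{trades}}\frac{\zeta(k_t)}2 .
\]
Each summand is the current rate times the increment of $\hat U$. Within a phase, every change of
rate has mean zero given all earlier selections. By summation by parts, phase $j$ contributes
$W_j-W_{j-1}/2$.

Suppose that $\mathbb E[\Pi_j\max_kU_j(k)]\ge H\ge1/96$ for all $j$. Since $\mathbb E\Pi_j\le4^P$, we
get $W_j\ge H-1/256\ge H/2$, and therefore
\begin{equation}\label{eq:gain}
\mathbb E\sum_{t<T}e_t(k_t)-\alpha T\ge\sum_{j=1}^P\Bigl(W_j-\frac{W_{j-1}}2\Bigr)\ge\frac{PH}4 .
\end{equation}
To find $H$, write $U_j(k)=\sum_i\omega_i(k)V_i$, where $V_i$ collects the trades of stage $i$ in
phases $1,\dots,j$. Every label occurs, so $\max_kU_j(k)=\sum_i|V_i|$.

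In the first sequence, phase $j$ adds to $V_i$ an independent sum of $n$ uniform signs, divided by
$2\Pi_j$. Such a sum is symmetric, and comparing its second and fourth moments shows that its mean
absolute value is at least $\sqrt{n/3}$. Thus we may take $H=\frac D2\sqrt{n/3}$. As
$n\ge\alpha T/(2DP)$, the bound~\eqref{eq:gain} is at least $\frac18\sqrt{\alpha TDP/6}$.

In the second sequence, stage $i$ of phase $j$ adds $\frac{n_b}2(1/\pi_{i-1}-1/\pi_i)$ to $V_i$.
Condition on all earlier rates. If the walk is not yet frozen, the two equally likely values of
$1/\pi_i$ differ by at least
\[
\frac{\pi_0/(4\sqrt D)}{(3\pi_0/2)^2}=\frac1{9\sqrt D\,\pi_0}.
\]
The conditional mean of $|V_i|$ is then at least $n_b/(36\sqrt D\,\pi_0)$. Since $\Pi_j\ge\pi_0/2$,
we may take
\[
H=\frac12\cdot D\cdot\frac34\cdot\frac{n_b}{36\sqrt D}=\frac{n_b\sqrt D}{96}.
\]
As $n_b\ge b/4$, the bound~\eqref{eq:gain} is at least $b\sqrt D\,P/1536$.

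Choose the sequence with the larger bound, and fix a realization for which the expectation over the
draws of the rule is at least its average. The estimates $D\ge L/3$ and $P\ge\Lambda/11$ complete
the proof.
\end{proof}

\end{document}
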